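# SHORT CERTIFICATES FROM INEXACT PRICE RESPONSES: SEARCH LIMITS AND POOLED BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coordinator observes approximately optimal responses to prices and wants to certify a feasible decision from only $k$ of the observed rounds. We study this problem for smooth strongly convex objectives with condition number $\kappa>4$, unconstrained local decisions, and total response error $\delta$. If responses are continuous in the price, some single response certifies regret $\delta$. We show that even much weaker short certificates can be exponentially hard to find. For fixed $\kappa$ and $\varepsilon$, we construct Lipschitz responses on $p$ goods such that, with high probability, after $e^{\Omega(p)}$ adaptive queries no $k\le\kappa$ observed rounds certify any decision below $(1-\varepsilon)(\kappa-2\sqrt\kappa)\delta/k$. This holds for every valid certification rule. Conversely, a dimension-free number of price updates yields $k$ rounds that certify $(1+\varepsilon)(\sqrt\kappa+\sqrt k)^2\delta/k$. The bounds agree to leading order when $k=o(\kappa)$. In particular, the response-position certificate can stay loose by a factor of about $\kappa$ for exponentially many rounds, and no other one-response rule avoids this.

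## 1 INTRODUCTION

A market operator has settled on a dispatch and must convince an auditor that it is nearly the cheapest one. The generators keep their costs to themselves. The operator holds only a log of posted prices and the approximately optimal quantities offered at each. How many lines of that log does the auditor have to read?

Anonymous (2027) shows that responses with total error $\delta$ can force regret $\delta$ under every price strategy. That paper also gives a *response-position certificate*, which bounds the regret of a feasible candidate from one response, and minimizes it over the retained history. The certificate equals $\delta$ when the response itself is feasible. For continuous responses, Brouwer's theorem guarantees a price at which this happens. Better probing, a longer history, or a sharper formula might therefore be expected to bring the certificate down to the floor. We ask *how small a certificate resting on $k$ responses can be made when the coordinator may search for those responses at great length*.

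We call $k$ the *width* of the certificate. Width counts the rounds needed to justify a bound, which can be far fewer than the rounds spent finding them. Below, $\kappa$ is the ratio of the public smoothness and strong convexity constants.

**1. Search limits.** For $\kappa>4$, we construct Lipschitz responses against which every certificate of width $k\le\kappa$ stays above $(1-\varepsilon)(\kappa-2\sqrt\kappa)\delta/k$ for $Q$ rounds, with probability at least $1-1/Q$ (Theorem 4.1). For fixed $\kappa$ and $\varepsilon$, the number of goods and the Lipschitz constant grow only as $\log Q$. The coordinator may randomize and may know the objectives.

**2. Nearly maximal fixed-point displacement.** The main tool is a Lipschitz self-map of the nonnegative part of the unit ball. With high probability, each of exponentially many queries returns a unit vector almost orthogonal to the query (Proposition 4.2).

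**3. Pooled certificates.** For unconstrained local decisions, price feedback followed by sampling gives a width-$k$ bound of $(1+\varepsilon)(\sqrt\kappa+\sqrt k)^2\delta/k$ (Theorem 5.3). The number of rounds does not depend on the dimension. So for $k=o(\kappa)$, exponentially longer search cannot improve even the leading constant in the worst case.

## 2 RELATED WORK

**Certificates from responses.** The closest work is Anonymous (2027), whose model and worst-case quantity $C(T,z)$ we adopt. Its floor is $\delta$ at every width, and it does not determine how far the position certificate can lie above $C(T,z)$. Accuracy certificates weight an entire execution record (Nemirovski et al., 2010), with an additive $\delta$ for inexact oracles (Gladin et al., 2023). Averaged primal recovery also uses the whole trajectory (Necoara & Nedelcu, 2014). Devolder et al. (2014) show that fast first-order methods must accumulate oracle error. That limit concerns the total number of calls. Here the calls may be exponentially numerous, and only the number cited is small.

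**Hard fixed points.** Exponential query bounds for Brouwer's theorem originate with Hirsch et al. (1989), and Chen & Teng (2007) treat randomized algorithms. Rubinstein (2016) obtains Euclidean hardness with an absolute Lipschitz constant and a small absolute displacement. Attias et al. (2025, Theorem 5.1) state this for the unit ball. Such statements keep each observed displacement away from zero, which is the relevant property at width one. They do not prevent two displacements from cancelling. Our map has nonnegative values and nearly maximal displacement, at the cost of a Lipschitz constant logarithmic in the query budget. Gao et al. (2024) prove a different strong inapproximability result, for Sperner colorings at exponentially fine resolution. Zhang et al. (2024) use the fact that fixed points become easy when they need hold only in expectation. Our bounds measure a related effect of support size on regret certificates.

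**Borrowed techniques.** Following a hidden chain is the idea of Hirsch et al. (1989), with an infinite-dimensional relative in Lin & Sternfeld (1985). Revealing one random vector per query is standard in optimization lower bounds (Woodworth & Srebro, 2016), as is the $1/k$ bound on the squared norm of a sparse average (Nemirovski & Yudin, 1983). Our alternative objectives use smooth convex interpolation (Taylor et al., 2017; Drori, 2017). The upper bound combines aggregation of approximate subgradients (Hiriart-Urruty & Lemaréchal, 1993) with Maurey's sampling argument (Pisier, 1981).

## 3 RESPONSE ACCESS AND CERTIFICATE WIDTH

There are $M$ parties. Party $m$ chooses $x_m$ in a Euclidean space, and

$$F^\star=\min\{F(x):Ax=b\},\qquad F(x)=\sum_m f_m(x_m),\qquad Ax=\sum_m A_mx_m .$$

The constraint is public and feasible. A *world* is a tuple $(f_m)$ of $\mu$-strongly convex functions with $L$-Lipschitz gradients. The constants $0<\mu\le L$ are public, and $\kappa=L/\mu$. A feasible $z$ has regret $\mathrm{Reg}(z)=F(z)-F^\star$. Unmarked norms are Euclidean, and $x=x_+-x_-$ denotes the decomposition into nonnegative parts.

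**Records.** A round posts one price $\lambda$ and returns all local decisions $y=(y_m)$. The record $(\lambda,y)$ is *admissible* in a world if

$$f_m(y_m)+\langle\lambda,A_my_m\rangle-\min_{x}\{f_m(x)+\langle\lambda,A_mx\rangle\}\le\delta_m\quad\text{for all }m. \tag{1}$$

The left side is the *conditional error*. The caps $\delta_m$ are public, and $\delta=\sum_m\delta_m>0$. A transcript $T$ is the set of observed records.

**Width.** For a set $S$ of records, let $C(S,z)$ be the supremum of $\mathrm{Reg}(z)$ over all worlds in which every record of $S$ is admissible. A reported bound $H$ on the regret of $z$ has *width $k$* if $H\ge C(S,z)$ for some $S\subseteq T$ with $|S|\le k$. Every such bound is at least

$$C_k(T)=\min_{S\subseteq T,\ |S|\le k}\ \inf_{Az=b}C(S,z). \tag{2}$$

The candidate and the subset may depend on the whole transcript, and computation is unrestricted.

**The position certificate.** Proposition 5.1 of Anonymous (2027) states the following for convex $F$ with $L$-Lipschitz gradient on the whole space. If $y$ minimizes $F+\langle\lambda,A\,\cdot\rangle$ to within $\delta$, then every feasible $z$ satisfies

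$$\mathrm{Reg}(z)\le\big(\sqrt\delta+\sqrt{L/2}\,\|z-y\|\big)^2. \tag{3}$$

This bound has width one. So does its minimum over an arbitrarily long history, which is Eq. (22) of that paper.

## 4 SEARCH LIMITS

### 4.1 A lower bound for every short certificate

Consider an exchange of $p$ goods among $M\ge2$ parties:

$$x_m\in\mathbb R^p,\qquad \sum_m x_m=0,\qquad \delta_m=\delta/M. \tag{4}$$

**Theorem 4.1 (Width limit under exponential search).** *There is a universal constant $K$ with the following property. Let $\kappa>4$, $0<\varepsilon\le1/2$, $Q\ge2$, and $p\ge K\kappa^4\varepsilon^{-6}\log Q$. For the exchange (4), there are a fixed world and a random response function $R:\mathbb R^p\to\mathbb R^p$, used by every party, such that:*

1. *Every realization of $R$ is admissible at all prices and is $K\log Q/(\varepsilon\mu)$-Lipschitz.*
2. *For every randomized adaptive protocol with at most $Q$ rounds, even one that knows the world, with probability at least $1-1/Q$,*

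$$C_k(T)\ \ge\ (1-\varepsilon)\,\frac{\kappa-2\sqrt\kappa}{k}\,\delta\qquad\text{for all integers }1\le k\le\kappa. \tag{5}$$

*If continuity is not required and $p\ge K\kappa^2\varepsilon^{-3}$, one admissible response function satisfies (5) on every finite transcript.*

The bound persists if each record also lists the exact values and gradients $f_m(y_m)$ and $\nabla f_m(y_m)$. Appendix D extends it to large public boxes and to a public Lipschitz promise.

The proof arranges that every response the coordinator finds has a large imbalance, and that a few such imbalances cannot cheaply cancel. Brouwer's theorem forbids this for a continuous function at all prices, so the exceptional prices must be hidden.

### 4.2 A map that avoids its argument

Let $B_+=\{x\in\mathbb R^p:x\ge0,\ \|x\|\le1\}$.

**Proposition 4.2 (Almost orthogonal answers).** *Let $0<\theta<1$, let $h\ge1$ be an integer, and let $p\ge4\cdot10^4\,h\theta^{-4}$. There is a random map $u:B_+\to B_+$ whose every realization is $(132h/\theta)$-Lipschitz and satisfies*

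$$\langle x,u(x)\rangle\le\theta\qquad\text{for all }x\in B_+. \tag{6}$$

*Any randomized adaptive algorithm making at most $2^h$ queries to $u$ receives only unit vectors, with probability at least $1-2^{-h}$.*

On this event, each query has $\|u(x)-x\|^2\ge1+\|x\|^2-2\theta$. No self-map of $B_+$ can exceed $1+\|x\|^2$.

The map hides a sequence of sparse nonnegative unit vectors. Roughly, it returns the successor of the last vector correlated with the query. Smoothing this rule directly could average many successors, and normalizing their short average would destroy (6). We instead choose the successor by a binary search whose stopping window widens with depth. This choice is Lipschitz and never mixes more than three vectors. Appendix A gives the proof.

### 4.3 Hard responses and the worlds they leave open

Set

$$\beta=\frac\varepsilon5,\qquad \ell=L-\mu,\qquad \rho=\sqrt{\frac{2\delta}{M\mu}},\qquad \Gamma=\frac{3L\rho}{\sqrt\beta},\qquad \theta=\frac{\beta^{3/2}}{12\kappa}.$$

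Every party has the coordinate-separable objective

$$f(x)=\frac\mu2\|x\|^2+g(x),\qquad g(x)=\frac{(1-\beta)\ell}{2}\|x_-\|^2. \tag{7}$$

Its exact response is $y^\star(\lambda)=\lambda_-/\mu-\lambda_+/L_0$, where $L_0=\mu+(1-\beta)\ell$. Given a map $u$, define

$$R(\lambda)=y^\star(\lambda)+(1-\beta)\rho\,\varphi(\lambda)\,u(x_\lambda), \tag{8}$$

where

$$x_\lambda=\frac{\lambda_+}{\max\{2\Gamma,\|\lambda_+\|\}},\qquad \varphi(\lambda)=\mathrm{clip}(2-\|\lambda\|/\Gamma,\,0,\,1).$$

Each party thus spends its error allowance on an extra bundle that costs almost nothing at the posted price. We measure a response by

$$\nu(y)=(1-2\beta)\|y_+\|^2+\tfrac\beta2\|y_-\|^2 .$$

**Lemma 4.3 (Admissible large responses).** *If $u:B_+\to B_+$ satisfies (6), then $R(\lambda)$ has conditional error at most $\delta/M$ for $f$ at every price. Moreover, $\nu(R(\lambda))\ge(1-\varepsilon)\rho^2$ whenever $\|\lambda\|\ge\Gamma$ or $\|u(x_\lambda)\|=1$. If $u$ is $(132h/\theta)$-Lipschitz with $h\ge1$, then $R$ is $1330h/(\varepsilon\mu)$-Lipschitz.*

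**Lemma 4.4 (Worlds consistent with $k$ records).** *Let $p\ge3k+2$ and $r>0$. For $j=1,\dots,k$, suppose $y^j\in\mathbb R^p$ has conditional error at most $\delta/M$ for $f$ at price $\lambda^j$, and $\nu(y^j)\ge kr^2$. Let $S$ consist of the records in which every party returns $y^j$ at $\lambda^j$. Then every feasible $z$ satisfies*

$$C(S,z)\ge\frac{M\mu r^2}{2}(\kappa-2\sqrt\kappa). \tag{9}$$

*The objectives witnessing (9) have the same value and gradient as $f$ at every $y^j$.*

The positive parts of the responses have nonnegative inner products, so averaging $k$ of them leaves a displacement of about $\rho/\sqrt k$. A consistent objective can rise with curvature nearly $L$ across that displacement. Summed over parties, this costs about $ML\rho^2/(2k)=\kappa\delta/k$. Appendix B proves both lemmas.

*Proof of Theorem 4.1.* Take $h=\lceil\log_2Q\rceil$ and use the map of Proposition 4.2 in (8). For large $K$, its dimension requirement holds and $p\ge3\kappa+2$. Lemma 4.3 gives the first assertion.

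A round can be simulated with one query to $u$, and knowing $f$ reveals nothing about $u$. With probability at least $1-1/Q$, all answers of $u$ are therefore unit vectors. Every observed response then has $\nu\ge(1-\varepsilon)\rho^2$. Apply Lemma 4.4 with $r^2=(1-\varepsilon)\rho^2/k$ to any $k$ observed records, allowing repetitions. Since $M\mu\rho^2/2=\delta$, this gives (5).

For the last assertion, let $u(x)$ be the standard basis vector at the first smallest coordinate of $x$. This is always a unit vector, and $\langle x,u(x)\rangle\le p^{-1/2}\le\theta$ once $p\ge\theta^{-2}$. The two lemmas then apply at every price. □

## 5 CERTIFYING A FEASIBLE DECISION FROM FEW RECORDS

This section concerns the general model of Section 3, with arbitrary $A$, $b$, and caps.

### 5.1 One sufficient record exists

**Proposition 5.1 (Clearing response).** *If an admissible response function is continuous in the price, some price has a feasible response $y$. That record alone certifies $\mathrm{Reg}(y)\le\delta$.*

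This is a direct application of Brouwer's theorem (Appendix C.1). It applies to every Lipschitz realization in Theorem 4.1, so the obstruction there lies entirely in finding the record. On those instances, exhaustive search reaches a width-one bound of $(1+\varepsilon)\delta$ in $e^{O(p\log p)}$ rounds.

### 5.2 The pooled position certificate

For records $(\lambda^j,y^j)$, $j=1,\dots,k$, with means $\bar\lambda$ and $\bar y$, put

$$\bar\delta=\delta-\frac1k\sum_j\langle\lambda^j-\bar\lambda,Ay^j\rangle,\qquad H_{\rm pool}(z)=\big(\sqrt{\bar\delta}+\sqrt{L/2}\,\|z-\bar y\|\big)^2. \tag{10}$$

**Proposition 5.2 (Pooling).** *In every world where these records are admissible, $\bar\delta\ge0$ and $\mathrm{Reg}(z)\le H_{\rm pool}(z)$ for all feasible $z$.*

*Proof.* For every $x$, summing (1) gives $F(y^j)+\langle\lambda^j,Ay^j\rangle\le F(x)+\langle\lambda^j,Ax\rangle+\delta$. Averaging and convexity give

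$$F(\bar y)+\langle\bar\lambda,A\bar y\rangle\le F(x)+\langle\bar\lambda,Ax\rangle+\bar\delta .$$

Taking $x=\bar y$ shows $\bar\delta\ge0$. Now apply (3) to $(\bar\lambda,\bar y)$ with error $\bar\delta$. □

At $k=1$ this is the position certificate. Let $P$ denote Euclidean projection onto $\{x:Ax=b\}$.

**Theorem 5.3 (Attainable width bound).** *Let $0<\varepsilon\le1$, and let $\Delta\ge F^\star-\min_xF(x)$ be public. There is a deterministic price rule using*

$$O\Big(\frac{\kappa}{\varepsilon^2}+\frac\kappa\varepsilon\log\Big(2+\frac\Delta\delta\Big)\Big)$$

*rounds such that, for arbitrary admissible responses and every $k\ge1$,*

$$C_k(T)\le(1+\varepsilon)\,\frac{(\sqrt\kappa+\sqrt k)^2}{k}\,\delta. \tag{11}$$

*The right side bounds the expectation of $H_{\rm pool}(P\bar y)$ when the $k$ records are sampled independently and uniformly from the rule's final phase.*

The rule is dual ascent with a small constant step. After an initial phase, the mean imbalance is nearly zero and the mean squared imbalance is at most about $2\delta/\mu$. Sampling divides the latter by $k$. The price term in (10) telescopes. Appendix C.2 gives the proof.

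### 5.3 Looseness of the history minimum

The objective (7) allows $\Delta=0$. Letting $k\to\infty$ in (11) shows that $O(\kappa/\varepsilon^2)$ rounds produce a transcript with

$$\inf_{Az=b}C(T,z)\le(1+\varepsilon)\delta .$$

Now continue with any price strategy up to $Q$ rounds in total, on the instance of Theorem 4.1. With probability at least $1-1/Q$, every width-one bound for every candidate is still at least $(1-\varepsilon)(\kappa-2\sqrt\kappa)\delta$.

The history minimum of Anonymous (2027) can therefore exceed what its own transcript proves by a factor of nearly $\kappa$. On the other hand, (11) at $k=1$ shows that formula (3) attains $(1+\varepsilon)(\sqrt\kappa+1)^2\delta$. As $\kappa\to\infty$, that formula has the best worst-case leading constant among width-one rules within the query budget of Theorem 4.1. Improving that constant requires combining records.

## 6 DISCUSSION AND CONCLUSION

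In high dimension, certifying regret $O(\delta)$ takes width $\Theta(\kappa)$ in the worst case unless the search is exponentially long. This remains so for Lipschitz responses, where width one always suffices in principle. Below that width, the attainable bound scales as $\kappa\delta/k$.

The hard responses are adversarial members of the class allowed by the error caps. We do not claim that a standard numerical solver produces them, or that they can be evaluated efficiently. The constants in the dimension requirement are large, so the theorem makes no prediction about small experiments. The upper bound assumes unconstrained local decisions. We leave open the lower-order terms between (5) and (11), and whether (5) holds with a Lipschitz constant independent of $Q$.

## REFERENCES

Anonymous. Private-response coordination: Information limits and feasible decisions. Under review at ICLR, 2027.

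Idan Attias, Yuval Dagan, Constantinos Daskalakis, Rui Yao, and Manolis Zampetakis. Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method. *arXiv:2501.10884*, 2025.

Xi Chen and Shang-Hua Teng. Paths beyond local search: A nearly tight bound for randomized fixed-point computation. *arXiv:cs/0702088*, 2007.

Olivier Devolder, François Glineur, and Yurii Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146:37–75, 2014.

Yoel Drori. The exact information-based complexity of smooth convex minimization. *Journal of Complexity*, 39:1–16, 2017.

Ruiquan Gao, Mohammad Roghani, Aviad Rubinstein, and Amin Saberi. Hardness of approximate Sperner and applications to envy-free cake cutting. *arXiv:2409.15713*, 2024.

Egor Gladin, Alexander Gasnikov, and Pavel Dvurechensky. Accuracy certificates for convex minimization with inexact oracle. *arXiv:2310.00523*, 2023.

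Jean-Baptiste Hiriart-Urruty and Claude Lemaréchal. *Convex Analysis and Minimization Algorithms II*. Springer, 1993.

Michael Hirsch, Christos Papadimitriou, and Stephen Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5:379–416, 1989.

Pei-Kee Lin and Yaki Sternfeld. Convex sets with the Lipschitz fixed point property are compact. *Proceedings of the American Mathematical Society*, 93:633–639, 1985.

Ion Necoara and Valentin Nedelcu. Rate analysis of inexact dual first-order methods: Application to dual decomposition. *IEEE Transactions on Automatic Control*, 59:1232–1243, 2014.

Arkadi Nemirovski, Shmuel Onn, and Uriel Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35:52–78, 2010.

Arkadi Nemirovski and David Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

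Gilles Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

Aviad Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In *FOCS*, 2016.

Adrien Taylor, Julien Hendrickx, and François Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161:307–345, 2017.

Blake Woodworth and Nathan Srebro. Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems*, 2016.

Brian Hu Zhang, Ioannis Anagnostides, Gabriele Farina, and Tuomas Sandholm. Efficient $\Phi$-regret minimization with low-degree swap deviations in extensive-form games. In *Advances in Neural Information Processing Systems*, 2024.

## APPENDIX GUIDE

Appendix A proves Proposition 4.2. Appendix B proves Lemmas 4.3 and 4.4. Appendix C proves Proposition 5.1 and Theorem 5.3. Appendix D gives two extensions of the lower bound.

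## A THE HARD MAP

### A.1 A binary search with three outcomes

Let $N=2^h$. Consider nonincreasing sequences $c=(c_0,\dots,c_N)$ with $c_0=1$ and $c_N=-1$.

**Lemma A.1.** *Each such sequence can be assigned a probability vector $\pi(c)$ on $\{1,\dots,N\}$ so that:*

1. *$\pi_j(c)>0$ implies $c_{j-1}>-1$ and $c_j<1$;*
2. *$\pi(c)$ has at most three nonzero entries;*
3. *$\|\pi(c)-\pi(c')\|_1\le12h\|c-c'\|_\infty$.*

*Proof.* Draw one uniform $U\in(0,1)$ and start from the interval $[0,N]$. At step $d=1,\dots,h$, let $j$ be the midpoint of the current interval and put $t_d=(d-1+U)/h\in(0,1)$.

- If $c_j\ge t_d$, keep the right half.
- If $c_j\le-t_d$, keep the left half.
- Otherwise stop and output $j$.

If the search never stops, the final interval is $[j-1,j]$ for some $j$, and we output $j$. Let $\pi(c)$ be the law of the output.

*Property 1.* A stop at $j$ gives $|c_j|<1$, and then $c_{j-1}\ge c_j>-1$. Without a stop, $c$ is always positive at the left endpoint and negative at the right endpoint.

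*Property 2.* Let $j_1,\dots,j_h$ be the midpoints visited by the ordinary binary search that moves right exactly when $c_j>0$. For every $U$, our search follows this path until it stops. On reaching step $d$, it continues exactly when

$$U\le\xi_d:=h|c_{j_d}|-(d-1).$$

Call $d$ *critical* if $0<\xi_d<1$, that is, if $(d-1)/h<|c_{j_d}|<d/h$.

Suppose $d<d'$ are critical and $c_{j_d},c_{j_{d'}}$ have the same sign. If they are positive, then $j_{d'}>j_d$. If they are negative, then $j_{d'}<j_d$. In either case monotonicity gives

$$|c_{j_{d'}}|\le|c_{j_d}|<d/h\le(d'-1)/h,$$

contradicting criticality of $d'$. Hence at most two steps are critical. Their values $\xi_d$ cut $(0,1)$ into at most three intervals, and the entire run is constant on each.

*Property 3.* Fix a run, meaning a sequence of moves together with its stopping step, if any. The run determines its midpoints $j_d$. It occurs exactly when $U\le\pm hc_{j_d}-(d-1)$ for each move, with the prescribed sign, and $U>h|c_{j_d}|-(d-1)$ at the stopping step. These conditions define a possibly empty interval whose endpoints are $h$-Lipschitz in $c$ for the supremum norm. The probability of the run is therefore $2h$-Lipschitz. At most six runs have positive probability under $c$ or $c'$, which proves the bound. □

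### A.2 Proof of Proposition 4.2

**Hidden vectors.** Put $\tau=\theta/6$, $n_1=\lceil5h/\tau^2\rceil$, and $n_2=\lceil4/\tau^2\rceil$. Then $n_1n_2\le30h/\tau^4\le p$. Fix $n_1$ disjoint blocks of $n_2$ coordinates each. A random vector $v$ has entry $n_1^{-1/2}$ at one uniformly chosen coordinate of each block, independently across blocks, and zero elsewhere. Thus $v\ge0$ and $\|v\|=1$.

Fix $x\in B_+$, and write $x^{(i)}$ for its restriction to block $i$. Then $\langle x,v\rangle$ is a sum of independent variables with ranges $[0,\|x^{(i)}\|/\sqrt{n_1}]$. The squared lengths of these ranges sum to at most $1/n_1$. By Cauchy–Schwarz,

$$\mathbb E\langle x,v\rangle\le\sum_i\frac{\|x^{(i)}\|}{\sqrt{n_1n_2}}\le\frac1{\sqrt{n_2}}\le\frac\tau2 .$$

Hoeffding's inequality gives

$$\Pr\{\langle x,v\rangle>\tau\}\le e^{-n_1\tau^2/2}\le N^{-3}. \tag{12}$$

Draw independent copies $v_1,\dots,v_N$ of $v$.

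**Definition.** Keep $c_0=1$ and $c_N=-1$, and set

$$c_j(x)=\max_{j\le i\le N}\mathrm{clip}\big(\langle x,v_i\rangle/\tau-2,\,-1,\,1\big)\qquad(1\le j<N).$$

This sequence is nonincreasing. Define

$$\bar v(x)=\sum_j\pi_j(c(x))\,v_j,\qquad \chi(x)=\mathrm{clip}\big(2-\langle x,v_N\rangle/\tau,\,0,\,1\big),\qquad u(x)=\chi(x)\frac{\bar v(x)}{\|\bar v(x)\|}.$$

The $v_j$ are nonnegative unit vectors, so property 2 gives $\|\bar v\|^2\ge\sum_j\pi_j^2\ge1/3$. Hence $u$ is well defined and takes values in $B_+$.

**Almost orthogonality.** If $\chi(x)=0$, then (6) is immediate. Otherwise $\langle x,v_N\rangle<2\tau$. For $j<N$ with $\pi_j>0$, property 1 gives $c_j<1$ and hence $\langle x,v_j\rangle<3\tau$. Therefore $\langle x,u(x)\rangle\le3\sqrt3\,\tau\le\theta$.

**Lipschitz constant.** The map $c$ is $(1/\tau)$-Lipschitz into the supremum norm, so $\bar v$ is $(12h/\tau)$-Lipschitz. Normalization is $\sqrt3$-Lipschitz on vectors of norm at least $1/\sqrt3$, and $\chi$ is $(1/\tau)$-Lipschitz. The total is at most $(12\sqrt3\,h+1)/\tau\le132h/\theta$.

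**Queries.** For $1\le q\le N$, define $u^{(q)}$ by the same formulas, but replace $\langle x,v_i\rangle$ by zero for all $i\ge q$ when computing $c$ and $\chi$. Then $\chi=1$ and $c_j=-1$ for $j\ge q$. By property 1, $\pi$ is supported on $\{1,\dots,q\}$. Thus $u^{(q)}(x)$ is a unit vector determined by $x,v_1,\dots,v_q$. Because of the clipping,

$$u(x)=u^{(q)}(x)\qquad\text{whenever }\max_{i\ge q}\langle x,v_i\rangle\le\tau. \tag{13}$$

Fix the algorithm's random tape. Consider an auxiliary run in which query $q$ is answered by $u^{(q)}$. Its $q$th query $\tilde x^q$ depends only on $v_1,\dots,v_{q-1}$. By (12) and a union bound over at most $N^2$ pairs, with probability at least $1-1/N$ we have $\langle\tilde x^q,v_i\rangle\le\tau$ for all $i\ge q$. On that event, (13) and induction show that the real and auxiliary runs coincide. All real answers are then unit vectors. Averaging over the tape completes the proof. □

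## B RESPONSES AND CONSISTENT WORLDS

### B.1 Proof of Lemma 4.3

The parameters satisfy $\beta\le1/10$, $\mu\rho^2/2=\delta/M$, and

$$2\Gamma\theta=\beta\mu\rho/2. \tag{14}$$

**Conditional error.** For any $e\ge0$, the point $y^\star(\lambda)+e$ has conditional error at most

$$\frac\mu2\|e\|^2+\langle\lambda_+,e\rangle. \tag{15}$$

We check this by coordinates. If $\lambda_i\le0$, then $y_i^\star\ge0$ and the error is exactly $\mu e_i^2/2$. If $\lambda_i>0$, then $y_i^\star<0$. In that case the cost at $y_i^\star+e_i$ is at most the cost at $y_i^\star$ when $y_i^\star+e_i\le0$, and at most $\mu e_i^2/2$ otherwise. The price term increases by $\lambda_ie_i$. This proves (15).

If $\varphi(\lambda)=0$, the response is exact. Otherwise $\lambda_+=2\Gamma x_\lambda$, so (6) and (14) give

$$\langle\lambda_+,u(x_\lambda)\rangle\le\beta\mu\rho/2. \tag{16}$$

By (15), the error is at most $(1-\beta)\mu\rho^2/2+\beta\mu\rho^2/2=\delta/M$.

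**Size.** Write $y=R(\lambda)$. If $\|\lambda\|\ge\Gamma$, then

$$\|y\|\ge\Gamma/L-\rho\ge2\rho/\sqrt\beta,\qquad \nu(y)\ge\tfrac\beta2\|y\|^2\ge2\rho^2 .$$

If $\|\lambda\|<\Gamma$ and $u=u(x_\lambda)$ is a unit vector, then $\varphi(\lambda)=1$. Using $u\ge0$, $L_0\ge\mu$, and (16),

$$\|y_+\|\ge\langle y,u\rangle\ge(1-\beta)\rho-\langle\lambda_+,u\rangle/L_0\ge(1-3\beta/2)\rho .$$

Hence $\nu(y)\ge(1-2\beta)(1-3\beta/2)^2\rho^2\ge(1-5\beta)\rho^2=(1-\varepsilon)\rho^2$.

**Lipschitz constant.** The maps $y^\star$, $\varphi$, and $\lambda\mapsto x_\lambda$ have Lipschitz constants $1/\mu$, $1/\Gamma$, and $1/(2\Gamma)$. By (14), the constant of $R$ is at most

$$\frac1\mu+\frac\rho\Gamma+\frac{132h\rho}{2\Gamma\theta}\le\frac2\mu+\frac{264h}{\beta\mu}\le\frac{1330h}{\varepsilon\mu}.\qquad\square$$

### B.2 Proof of Lemma 4.4

**Quadratic upper models.** For $1\le j\le k$, put

$$w_j=y^j_+-\beta y^j_-,\qquad a_j=\frac\ell2\beta(1-\beta)\|y^j_-\|^2,\qquad q_j(x)=\frac\ell2\|x-w_j\|^2+a_j .$$

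Since $\nabla g(y)=-(1-\beta)\ell y_-$, completing the square gives

$$q_j(x)=g(y^j)+\langle\nabla g(y^j),x-y^j\rangle+\frac\ell2\|x-y^j\|^2\ \ge\ g(x). \tag{17}$$

Choose a two-dimensional subspace $E$ orthogonal to all $\lambda^j$, $y^j_+$, and $y^j_-$. It exists because $p\ge3k+2$. Write $x^\circ$ for the projection of $x$ onto $E^\perp$.

**Alternative objectives.** Let $t^2=(\sqrt\kappa-1)r^2$. For $\omega\in E$ with $\|\omega\|=t$, put $w_0=\omega$, $a_0=0$, and $q_0(x)=\frac\ell2\|x-\omega\|^2$. Define

$$g_\omega(x)=\min_\alpha\Big\{\frac\ell2\Big\|x-\sum_{j=0}^k\alpha_jw_j\Big\|^2+\sum_{j=0}^k\alpha_ja_j\Big\},\qquad f_\omega=\frac\mu2\|\cdot\|^2+g_\omega, \tag{18}$$

where $\alpha$ ranges over probability vectors. The function $g_\omega$ is a Moreau envelope of a polyhedral convex function. It is therefore convex with $\ell$-Lipschitz gradient, so $f_\omega$ belongs to the public class.

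**Consistency.** Every $q_j$ satisfies $q_j(x)\ge g(x^\circ)$. For $j\ge1$, this follows from $w_j\in E^\perp$ and (17). For $j=0$, it follows from $q_0(x)\ge\frac\ell2\|x^\circ\|^2$.

Given $\alpha$, let $x_j=w_j+x-\sum_i\alpha_iw_i$. Then $\sum_j\alpha_jx_j=x$, and the expression minimized in (18) equals $\sum_j\alpha_jq_j(x_j)$. Convexity of $g$ gives $g_\omega(x)\ge g(x^\circ)$. Consequently,

$$f_\omega(x)+\langle\lambda^j,x\rangle\ge f(x^\circ)+\langle\lambda^j,x^\circ\rangle\qquad\text{for all }x. \tag{19}$$

We also have $g(y^j)\le g_\omega(y^j)\le q_j(y^j)=g(y^j)$. Thus $f_\omega(y^j)=f(y^j)$, and (19) shows that the conditional error of $y^j$ is no larger for $f_\omega$ than for $f$. Finally, $g_\omega\le q_j$ with equality at $y^j$, so $\nabla g_\omega(y^j)=\nabla q_j(y^j)=\nabla g(y^j)$.

**Value at the origin.** Fix $\alpha$ and let $Y_\pm=\sum_{j\ge1}\alpha_jy^j_\pm$. At $x=0$, the expression minimized in (18) is $\ell/2$ times

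$$\alpha_0^2t^2+\|Y_+-\beta Y_-\|^2+\beta(1-\beta)\sum_{j\ge1}\alpha_j\|y^j_-\|^2. \tag{20}$$

Young's inequality gives

$$\|Y_+-\beta Y_-\|^2\ge(1-2\beta)\|Y_+\|^2-(\beta/2-\beta^2)\|Y_-\|^2 .$$

Nonnegativity gives $\|Y_+\|^2\ge\sum_{j\ge1}\alpha_j^2\|y^j_+\|^2$, and convexity gives $\|Y_-\|^2\le\sum_{j\ge1}\alpha_j\|y^j_-\|^2$. Using also $\alpha_j\ge\alpha_j^2$, we find that (20) is at least

$$\alpha_0^2t^2+\sum_{j\ge1}\alpha_j^2\,\nu(y^j)\ \ge\ \alpha_0^2t^2+(1-\alpha_0)^2r^2\ \ge\ \frac{t^2r^2}{t^2+r^2}.$$

Therefore

$$f_\omega(0)\ge\frac{\ell r^2}{2}\cdot\frac{\sqrt\kappa-1}{\sqrt\kappa}. \tag{21}$$

**A cheaper point.** Taking $\alpha_0=1$ in (18) gives

$$f_\omega\Big(\frac\ell L\omega\Big)\le\frac{\mu\ell t^2}{2L}=\frac{\ell r^2}{2}\cdot\frac{\sqrt\kappa-1}{\kappa}. \tag{22}$$

**Regret.** Choose $\omega_1,\dots,\omega_M$ equally spaced on the circle of radius $t$ in $E$. They sum to zero. In world $i\in\{1,\dots,M\}$, party $m$ has objective $f_{\omega_{m+i}}$, with indices taken modulo $M$. All records of $S$ are admissible in each world. The allocation $x_m=(\ell/L)\omega_{m+i}$ is feasible, so the optimum in world $i$ is at most $M$ times the right side of (22).

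Let $\bar f=M^{-1}\sum_if_{\omega_i}$. For any feasible $z$, the average objective over the $M$ worlds is $\sum_m\bar f(z_m)\ge M\bar f(0)$, by convexity. By (21) and (22), some world has

$$\mathrm{Reg}(z)\ge\frac{M\ell r^2}{2}\cdot\frac{(\sqrt\kappa-1)^2}{\kappa}=\frac{M\mu r^2}{2}\Big(1-\frac1\kappa\Big)(\sqrt\kappa-1)^2\ge\frac{M\mu r^2}{2}(\kappa-2\sqrt\kappa).\qquad\square$$

## C ATTAINABLE CERTIFICATES

Let $V$ be the range of $A^\top$. Represent a price by $s=A^\top\lambda\in V$, always posting the minimum-norm $\lambda$ for a given $s$. Put $e(x)=x-Px\in V$, so that $\langle\lambda,Ax-b\rangle=\langle s,e(x)\rangle$. The dual gap is

$$G(s)=F^\star-\min_x\{F(x)+\langle s,e(x)\rangle\}.$$

By conjugate duality, $G$ is $(1/L)$-strongly convex and $(1/\mu)$-smooth on $V$. Its minimum is zero, attained at some $s^\star$. Its gradient is $-e(x(s))$, where $x(s)$ is the exact response.

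Let $y$ be an admissible response at $s$, and write $e=e(y)$. Strong convexity gives $\|y-x(s)\|^2\le2\delta/\mu$, and hence

$$\|e+\nabla G(s)\|^2\le2\delta/\mu. \tag{23}$$

Also $F^\star\le F(y)+\langle s^\star,e\rangle$ and $F(y)+\langle s,e\rangle\le F^\star-G(s)+\delta$. Together these give

$$\langle s^\star-s,e\rangle\ge G(s)-\delta. \tag{24}$$

### C.1 Proof of Proposition 5.1

Let $e_s$ be the imbalance $e(y)$ of the continuous response at $s$. Let $\Pi$ be the projection onto the ball $\{s\in V:\|s-s^\star\|^2\le2L\delta\}$. By Brouwer's theorem, $s=\Pi(s+e_s)$ for some $s$ in this ball.

If $e_s\ne0$, then $s$ lies on the boundary and $e_s$ is a positive multiple of $s-s^\star$. The left side of (24) is then negative. Its right side is at least $\|s-s^\star\|^2/(2L)-\delta=0$, a contradiction. The response is therefore feasible, and (3) with $z=y$ gives the claim. □

**Exhaustive search on the hard instance.** Let $\Lambda$ be the Lipschitz bound in Theorem 4.1. A clearing price has $R(\lambda)=0$, so $\|\lambda\|<\Gamma$ by Lemma 4.3. A net of that ball with mesh $\varepsilon\rho/(3\sqrt\kappa\Lambda)$ contains a price with $\|R(\lambda)\|\le\varepsilon\rho/(3\sqrt\kappa)$. At that price, (3) with $z=0$ is at most $(1+\varepsilon/3)^2\delta\le(1+\varepsilon)\delta$. The net can be chosen with at most $(1+6\sqrt\kappa\Lambda\Gamma/(\varepsilon\rho))^p=e^{O(p\log p)}$ points.

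### C.2 Proof of Theorem 5.3

Put $\gamma=\varepsilon/4$ and $\eta=\gamma\mu$. Start at $s_1=0$ and update $s_{q+1}=s_q+\eta e_q$, where $e_q=e(y^q)$. Write $G_q=G(s_q)$.

**Initial phase.** Smoothness gives $\|\nabla G\|^2\le2G/\mu$. With (23), this yields $\|e_q\|^2\le4(G_q+\delta)/\mu$. Using (24) and $\gamma\le1/4$,

$$\|s_{q+1}-s^\star\|^2\le\|s_q-s^\star\|^2-\eta G_q+3\eta\delta\le\Big(1-\frac\eta{2L}\Big)\|s_q-s^\star\|^2+3\eta\delta .$$

Initially $\|s_1-s^\star\|^2\le2L\Delta$. After $\lceil(2\kappa/\gamma)\log(2+\Delta/\delta)\rceil$ rounds, all later prices therefore satisfy $\|s_q-s^\star\|^2\le8L\delta$. They have $G_q\le4\kappa\delta$, and their pairwise squared distances are at most $32L\delta$.

**Final phase.** Run $n=\lceil16\kappa/\gamma^2\rceil$ more rounds, so that $\eta n\ge16L/\gamma$. Write $\operatorname{avg}$ for the mean over these rounds and $\tilde s=\operatorname{avg}s_q$. The updates telescope, giving

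$$\frac L2\|\operatorname{avg}e_q\|^2\le\frac L2\cdot\frac{32L\delta}{(\eta n)^2}\le\frac{\gamma^2\delta}{16}. \tag{25}$$

By (23), $2\langle\nabla G(s_q),e_q\rangle\le2\delta/\mu-\|e_q\|^2$. Smoothness then gives

$$G_{q+1}\le G_q+\frac{\eta\delta}\mu-\frac{\eta(1-\gamma)}2\|e_q\|^2 .$$

Summing over the final phase,

$$\operatorname{avg}\|e_q\|^2\le\frac1{1-\gamma}\Big(\frac{2\delta}\mu+\frac{8\kappa\delta}{\eta n}\Big)\le\frac{1+\gamma/4}{1-\gamma}\cdot\frac{2\delta}\mu\le(1+2\gamma)\frac{2\delta}\mu. \tag{26}$$

Expanding $\|s_{q+1}-\tilde s\|^2$ and summing once more gives

$$-\operatorname{avg}\langle s_q-\tilde s,e_q\rangle\le\frac{32L\delta}{2\eta n}+\frac\eta2\operatorname{avg}\|e_q\|^2\le\frac52\gamma\delta. \tag{27}$$

**Sampling.** Draw $k$ independent uniform rounds from the final phase. The sum in (10) is unchanged when $Ay^j$ is replaced by $Ay^j-b$. Hence $\delta-\bar\delta$ is the sample covariance of $s$ and $e$, and (27) gives

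$$\mathbb E\bar\delta=\delta-\Big(1-\frac1k\Big)\operatorname{avg}\langle s_q-\tilde s,e_q\rangle\le\Big(1+\frac52\gamma\Big)\delta .$$

Since $P$ is affine, $\bar y-P\bar y$ is the sample mean of the imbalances. By (25) and (26),

$$\frac L2\,\mathbb E\|\bar y-P\bar y\|^2\le\frac{\gamma^2\delta}{16}+(1+2\gamma)\frac{\kappa\delta}k .$$

Minkowski's inequality now yields

$$\sqrt{\mathbb EH_{\rm pool}(P\bar y)}\le\sqrt\delta\Big(1+\frac{5\gamma}4+\frac\gamma4+(1+\gamma)\sqrt{\frac\kappa k}\Big)\le\Big(1+\frac{3\gamma}2\Big)\sqrt\delta\Big(1+\sqrt{\frac\kappa k}\Big).$$

Finally, $(1+3\gamma/2)^2\le1+4\gamma=1+\varepsilon$. Some sample attains at most the expectation, and Proposition 5.2 gives (11). □

## D TWO EXTENSIONS OF THE LOWER BOUND

Each subsection modifies the model of Theorem 4.1 separately.

### D.1 Public boxes

The box certificate of Anonymous (2027) also uses public local boxes and coordinate gradient bounds. The bound (5) holds in that model for boxes $[-B,B]^p$ with $B\ge2\Gamma/\mu+\rho$ and any public gradient bounds of at least $2LB\sqrt p$. A translation puts these boxes in the nonnegative form used there.

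Clip $R(\lambda)$ to the box, which preserves the Lipschitz constant. For $\|\lambda\|<2\Gamma$, clipping has no effect, and restricting the feasible set can only reduce conditional errors. For $\|\lambda\|\ge2\Gamma$, separability makes the clipped point $y$ the exact box response. It has $\|y\|\ge\min\{B,2\Gamma/L\}$, so $\nu(y)\ge2\rho^2$. It is also the exact unconstrained response at $\lambda'=-\nabla f(y)$.

Apply Lemma 4.4 with $\lambda'$ in place of $\lambda$ for these records. Since $\nabla f_\omega(y)=\nabla f(y)$, the point $y$ remains an exact box response at $\lambda$ in every alternative world. The comparison points in (22) lie in the box because $t\le\kappa^{1/4}\rho\le B$. Finally, $f_\omega\ge\frac\mu2\|\cdot\|^2$ and (22) show that the minimizer of $f_\omega$ has norm at most $t$. Thus $\|\nabla f_\omega\|\le2LB\sqrt p$ on the box, and the same bound holds for $f$. □

### D.2 A public Lipschitz promise

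Let $\Lambda$ be the Lipschitz bound for $R$. The bound (5) also holds if the auditor is promised that every party uses an everywhere admissible response function with Lipschitz constant at most $3\kappa(\Lambda+3/\mu)$. It suffices to give each $f_\omega$ such a function that reproduces the cited records.

Let $x(\lambda)$ be the exact response for $f_\omega$, which is $(1/\mu)$-Lipschitz. Let $d(\lambda)$ be the projection of $R(\lambda)-x(\lambda)$ onto the ball of radius $\rho$. The conditional error of $x+d$ is

$$\mathcal E=\int_0^1\langle\nabla f_\omega(x+\sigma d)-\nabla f_\omega(x),d\rangle\,d\sigma .$$

For $\|d\|\le\rho$, this expression is $2L\rho$-Lipschitz in $x$ and $L\rho$-Lipschitz in $d$. It is therefore $L\rho(\Lambda+3/\mu)$-Lipschitz in $\lambda$. With $\delta_0=\delta/M$, define

$$R_\omega(\lambda)=x(\lambda)+\frac{\delta_0}{\max\{\delta_0,\mathcal E(\lambda)\}}\,d(\lambda).$$

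By convexity, its conditional error is at most $\delta_0$. Its Lipschitz constant is at most

$$\Lambda+\frac2\mu+\frac{L\rho^2}{\delta_0}\Big(\Lambda+\frac3\mu\Big)\le3\kappa\Big(\Lambda+\frac3\mu\Big).$$

At a cited price, $R(\lambda)$ already has error at most $\delta_0$ for $f_\omega$, so it lies within $\rho$ of $x(\lambda)$. Neither the projection nor the scaling changes it, and $R_\omega(\lambda)=R(\lambda)$. □
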